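\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\U{\mathscr{U}}
\def\e{\varepsilon}
\def\g{\gamma}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inte}{int}

\title{Exact Orders of a Numerical Method for Controlled Sweeping Processes with Nonsmooth Sweeping Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential penalty method with piecewise constant controls was shown in \cite{NZ,N} to converge for optimal control problems over sweeping processes whose sweeping set, fixed or moving, is given by finitely many smooth inequalities. We determine its order. For penalty parameter $\g$ and step $h$, the error is $O(\g^{-1}\ln\g+h)$ when the constraints \emph{intersect cleanly}, and $O(\sqrt{\g^{-1}\ln\g}+\sqrt h)$ in general. Neither estimate requires convex velocity sets, and all four terms are sharp. For fixed sets, clean intersection is equivalent to the validity of the first estimate for all local subsystems of the constraints.
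\end{abstract}

\section{Introduction}

A \emph{sweeping process} is a differential inclusion in which the normal cone to a given set keeps the state inside that set. The model is due to Moreau \cite{Mo}, who was motivated by unilateral mechanics. Its right-hand side is unbounded and discontinuous, so the usual error estimates for discretized control problems do not apply to it.

De Pinho, Ferreira and Smirnov \cite{PFS1,PFS2} proposed to replace the normal cone by an exponential penalty with a large parameter $\g$, and to optimize the resulting system over controls that are constant on intervals of length $h$. Their numerical method concerns smooth convex sets. Nour and Zeidan extended it to smooth nonconvex sets in \cite{NZ0}, and to finite intersections of $\mathcal C^{1,1}$ sublevel sets in \cite[Theorem 5.1]{NZ}. More recently, Nour \cite[Theorem 3.1]{N} treated moving sets. These two theorems assert convergence, for convex velocity sets, and state no rate. With $\alpha_\g:=\g^{-1}\ln\g$, the estimates in \cite[Propositions 4.2 and 4.3]{NZ} yield an error $O(\sqrt{\alpha_\g}+\sqrt h)$. One half is also the classical order for catching-up schemes, see \cite{BV}.

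The purpose of this paper is to find the exact order of the method. We prove the following.
\begin{itemize}
\item The error is $O(\alpha_\g+h)$ if the constraints intersect cleanly (Theorem \ref{main}). This doubles both exponents. The condition covers smooth sets, curved corners with independent active gradients, and all polytopes with interior, together with their images under time-dependent diffeomorphisms.
\item This estimate, and the estimate of order $\frac12$ in the general case, hold for moving sets and \emph{nonconvex} velocity sets. They persist under explicit Euler integration (Corollary \ref{euler}).
\item None of the terms $\alpha_\g$, $h$, $\sqrt{\alpha_\g}$, $\sqrt h$ can be improved, even under all the hypotheses of \cite{NZ} (Section \ref{examples}).
\item For fixed sets, the constraints intersect cleanly at a point if and only if the method has first order for every local subsystem at that point (Theorem \ref{nec}).
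\end{itemize}

The square root in the earlier estimates comes from differentiating the squared Euclidean distance between two trajectories. For \emph{polyhedra} it can be avoided, because the Skorokhod map is then Lipschitz in the uniform norm; see Dupuis and Ishii \cite{DI1} and Krej\v c\'\i\ and Vladimirov \cite{KV}. Correspondingly, S\l omi\'nski \cite{Sl} obtained better penalization rates for reflected diffusions in polyhedra than in general convex sets. We borrow from the polyhedral theory the idea of a Lyapunov function adapted to the spans of the normals. State-dependent test functions of a related kind were used in \cite{DI2} for reflected diffusions in domains with corners. The difficulty here is that the normals both vary and may be linearly dependent. We resolve it by constructing Lipschitz matrix fields that annihilate each normal along its own hypersurface. Convexity is removed with a rounding lemma of B\'ar\'any and Grinberg \cite{BG}. For first-order rounding results for systems without a normal cone, see \cite{SBD,Ve}.

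Section \ref{notation} fixes the notation and states the problem. Section \ref{hyp} contains the hypotheses and the geometric tools. Three estimates on trajectories are proved in Section \ref{key}, and the main theorem is deduced from them in Section \ref{algo}. Section \ref{examples} is devoted to sharpness, and Section \ref{concl} to final comments.

\section{Basic Notations and Statement of $(P)$}\label{notation}

\subsection{Basic Notations}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_\infty$ for the uniform norm on $[0,T]$. Open and closed balls are $B_\rho(x)$ and $\bar B_\rho(x)$, and $a^-:=\max\{-a,0\}$. Points of $[0,T]\times\R^n$ are written $p=(t,x)$, and $\nabla$ is always the gradient in $x$. Given $\psi_1,\dots,\psi_r\colon[0,T]\times\R^n\to\R$, we set
\[
C(t):=\{x:\psi_i(t,x)\le0\text{ for all }i\},\qquad G:=\{(t,x):x\in C(t)\},\qquad I_p:=\{i:\psi_i(p)=0\}.
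\]
The Clarke normal cone to $C(t)$ at $x\in C(t)$ is $N_{C(t)}(x)$.

\subsection{Statement of $(P)$}

Let $\U$ be the set of measurable functions from $[0,T]$ to $U\subset\R^m$, and let $x_0\in C(0)$. Problem $(P)$ is to minimize $g(x(T))$ over $u\in\U$ and absolutely continuous $x$ with $x(t)\in C(t)$ and
\[
(D)\qquad \dot x(t)\in f(t,x(t),u(t))-N_{C(t)}(x(t))\ \text{ a.e.},\qquad x(0)=x_0.
\]
For $\g\ge3$, define
\[
\alpha_\g:=\frac{\ln\g}{\g},\qquad \xi_i(p):=\g e^{\g\psi_i(p)},\qquad S(p):=\sum_{i=1}^r\xi_i(p),\qquad \nu(p):=\sum_{i=1}^r\xi_i(p)\nabla\psi_i(p).
\]
Fix $\ell\ge0$, and let $x_0^\g\in C(0)$ satisfy $\|x_0^\g-x_0\|\le\ell\alpha_\g$. This allows the shifted initial points of \cite{NZ,N}, and also $x_0^\g=x_0$. The penalized dynamic is
\[
(D_\g)\qquad \dot x(t)=f(t,x(t),u(t))-\nu(t,x(t))\ \text{ a.e.},\qquad x(0)=x_0^\g.
\]
For an integer $N\ge1$, put $h:=T/N$ and $t_j:=jh$, and let $\U^N$ consist of the controls that are constant on each $[t_j,t_{j+1})$. Problem $(P_\g^N)$ is to minimize $g(x(T))$ subject to $(D_\g)$ and $u\in\U^N$.

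\section{Hypotheses and Preparatory Results}\label{hyp}

\subsection{Hypotheses}

The following are in force throughout, for some closed ball $X\subset\R^n$ and $Q:=[0,T]\times X$.
\begin{description}
\item[H1:] $U$ is nonempty and compact. On $Q\times U$, the map $f$ is continuous, bounded in norm by $M$, and $M$-Lipschitz in $(t,x)$.
\item[H2:] $C(t)\subset\inte X$ for all $t$. On $Q$, each $\psi_i$ is $L$-Lipschitz and differentiable in $x$, and $\nabla\psi_i$ is continuous and $L$-Lipschitz in $x$. Moreover, $0\notin\conv\{\nabla\psi_i(p):i\in I_p\}$ for all $p\in G$.
\item[H3:] $g$ is $L_g$-Lipschitz on $X$.
\end{description}
By (H2), $G$ is compact, and \cite[Theorem 6.14]{RW} gives
\begin{equation}\label{cone}
N_{C(t)}(x)=\Big\{\sum_{i\in I_p}\lambda_i\nabla\psi_i(p):\lambda_i\ge0\Big\},\qquad p=(t,x)\in G.
\end{equation}

For a set $J$ of indices, let $Z_J:=\{p\in Q:\psi_j(p)=0\text{ for all }j\in J\}$. Neighborhoods are taken relative to $Q$.

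\begin{definition}
The constraints \emph{intersect cleanly} at $p_0$ if the following holds. Whenever $J\subset I_{p_0}$, the vectors $\nabla\psi_j(p_0)$, $j\in J$, are linearly independent, and their span contains $\nabla\psi_i(p_0)$ for some $i\in I_{p_0}$, that function $\psi_i$ vanishes on $Z_J$ near $p_0$.
\end{definition}

The name comes from differential topology. The next hypothesis is assumed only where stated.
\begin{description}
\item[CI:] Each $\nabla\psi_i$ is Lipschitz on $Q$, and the constraints intersect cleanly at every point of $G$.
\end{description}
We set
\[
\theta:=1\ \text{ if (CI) holds},\qquad \theta:=\tfrac12\ \text{ otherwise}.
\]
The letter $K$ denotes positive constants that may change from line to line. They depend only on $T$, $X$, $(\psi_i)$, $M$, $L_g$ and $\ell$, and never on $x_0$, $u$, $\g$ or $N$.

\begin{remark}
The intersection is clean in each of the following cases.
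\begin{itemize}
\item The active gradients are linearly independent.
\item $\psi_i=l_i\circ\Psi$, where the $l_i\colon\R^n\to\R$ are affine and $D_x\Psi(t,x)$ is invertible. A linear relation among active gradients then holds among the functions themselves.
\item The $\psi_i$ do not depend on $t$, and each subfamily of the gradients active at $p_0$ has constant rank near $p_0$. Then $\psi_i$ has zero derivative along the manifold $Z_J$.
\end{itemize}
\end{remark}

\begin{remark}
The settings of \cite{NZ} and \cite{N} are covered by (H1)--(H3). The continuity of $\nabla\psi_i$ in $t$ follows from the Lipschitz conditions. Where $f$ and $g$ are assumed regular only on the sweeping sets, extend them to $X$ by McShane's formula; the penalized trajectories of those papers do not leave the sweeping sets. We do not require $f(t,x,U)$ to be convex, nor the individual sets $\{\psi_i(t,\cdot)\le0\}$ to be compact with connected boundary.
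\end{remark}

\subsection{Preparatory Results}

We first make (H2) quantitative. Put $M_1:=L(1+M)$.

\begin{lemma}\label{unif}
There are $\e_0,\eta>0$ and, with $\Lambda:=\max\{1,2M_1/\eta^2\}$, a number $\g_0\ge3\Lambda$ such that the following hold for $p=(t,x)\in Q$.
\begin{enumerate}
\item[(i)] If $\max_i\psi_i(p)\le\e_0$, then $\bar B_{\e_0}(x)\subset X$, and $\|\sum_i\lambda_i\nabla\psi_i(p)\|\ge2\eta\sum_i\lambda_i$ for all $\lambda_i\ge0$ such that $\lambda_i=0$ when $\psi_i(p)<-\e_0$.
\item[(ii)] If $\g\ge\g_0$ and $S(p)\le2r\g$, then $\max_i\psi_i(p)\le\e_0$. If in addition $S(p)\ge\Lambda$, then
\begin{equation}\label{drift}
M_1S(p)-\|\nu(p)\|^2\le-\tfrac12\eta^2S(p)^2.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
If (i) failed for $\e_0=\eta=1/k$ and every $k$, a cluster point of the offending points and normalized multipliers would contradict (H2).

In (ii) we have $\psi_i(p)\le\ln(2r)/\g\le\e_0$ for large $\g$. The indices with $\psi_i(p)<-\e_0$ contribute at most $\tau:=r\g e^{-\g\e_0}$ to $S$. Hence, for $S\ge1$ and large $\g$, part (i) gives $\|\nu\|\ge2\eta(S-\tau)-L\tau\ge\eta S$. Finally, $M_1\le\eta^2S/2$ when $S\ge\Lambda$.
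\end{proof}

We now turn to the local geometry. Until the end of Proposition \ref{lyap}, the $\nabla\psi_i$ are Lipschitz on $Q$, the constraints intersect cleanly at a fixed $p_0\in G$, and constants may depend on $p_0$. Put $I:=I_{p_0}$ and $a_i:=\nabla\psi_i(p_0)$. For $J\subset I$, let
\[
V_J:=\spn\{a_j:j\in J\},\qquad d(J):=\dim V_J,\qquad \bar J:=\{i\in I:a_i\in V_J\},
\]
and let $P_J$ be the orthogonal projection onto $V_J^\perp$. We call $J$ \emph{saturated} if $J=\bar J$. The empty set is saturated, since $a_i\ne0$ for $i\in I$.

For nonempty $J\subset I$, choose $J^0\subset J$ indexing a basis of $V_J$. Clean intersection gives $Z_{J^0}=Z_J=Z_{\bar J}$ near $p_0$. The implicit function theorem for $(\psi_j)_{j\in J^0}$, with $t$ as a continuous parameter, therefore yields
\begin{equation}\label{eb}
\dist(p,Z_{\bar J})\le K\max_{j\in J}|\psi_j(p)|\qquad\text{for $p$ near }p_0.
\end{equation}
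Near $p_0$, the $t$-sections of $Z_{J^0}$ are $\mathcal C^1$ manifolds on which every $\psi_i$, $i\in\bar J$, vanishes. Thus
\begin{equation}\label{basis}
(\nabla\psi_j(p))_{j\in J^0}\text{ is a basis of }\spn\{\nabla\psi_i(p):i\in\bar J\}\qquad\text{for $p\in Z_J$ near }p_0.
\end{equation}

\begin{lemma}\label{fields}
For every saturated $J$ there is a Lipschitz map $\Pi_J$ from a neighborhood of $p_0$ to $\R^{n\times n}$ such that $\Pi_J(p_0)=P_J$ and
\[
\|\Pi_J(p)\nabla\psi_i(p)\|\le K|\psi_i(p)|\qquad\text{for all }i\in J.
\]
\end{lemma}

\begin{proof}
Take $\Pi_\emptyset:=\mathrm{Id}$, and let $J\ne\emptyset$. We work in a neighborhood of $p_0$, which will be reduced finitely many times. The letters $F,F',H$ denote nonempty saturated subsets of $J$. Let $R_F(p)$ be the orthogonal projection onto $\spn\{\nabla\psi_j(p):j\in F^0\}$. It is Lipschitz in $p$, and \eqref{basis} gives
\begin{equation}\label{nest}
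R_HR_F=R_F\quad\text{on }Z_H\quad\text{whenever }F\subset H.
\end{equation}
By descending induction on $d=d(J),\dots,1$, we construct Lipschitz maps $\Pi^d$ with
\[
\Pi^d(p_0)=P_J,\qquad \Pi^dR_F=0\ \text{ on }Z_F\ \text{ whenever }d(F)\ge d.
\]
For $d=d(J)$ the only such $F$ is $J$, and we take $\Pi^d:=\mathrm{Id}-R_J$.

Suppose that $\Pi^{d+1}$ is known. For each $F$ with $d(F)=d$, set $\Delta:=\Pi^{d+1}R_F$ on $Z_F$. We claim that $\Delta$ is well defined and Lipschitz on the union of these sets. Let $p\in Z_F$ and $p'\in Z_{F'}$, where $F\ne F'$ and $d(F)=d(F')=d$. The set $H:=\overline{F\cup F'}$ is contained in $J$ and has $d(H)>d$. For $j\in F\cup F'$ we have $|\psi_j(p)|\le L\|p-p'\|$, so \eqref{eb} provides $q\in Z_H$ with $\|q-p\|\le K\|p-p'\|$. By \eqref{nest} and the induction hypothesis, $\Pi^{d+1}R_F$ and $\Pi^{d+1}R_{F'}$ both vanish at $q$. Consequently
\[
\|(\Pi^{d+1}R_F)(p)-(\Pi^{d+1}R_{F'})(p')\|\le K(\|p-q\|+\|p'-q\|)\le K\|p-p'\|,
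\]
which proves the claim.

Extend $\Delta$ entry by entry to a Lipschitz map on a neighborhood of $p_0$, and put $\Pi^d:=\Pi^{d+1}-\Delta$. If $d(F)=d$, then $\Pi^dR_F=\Pi^{d+1}(\mathrm{Id}-R_F)R_F=0$ on $Z_F$. If $d(H)>d$, then $H$ contains some $F$ with $d(F)=d$, and \eqref{nest} gives $\Delta=0$ on $Z_H\subset Z_F$. Hence $\Pi^d=\Pi^{d+1}$ on $Z_H$, and in particular at $p_0$. This completes the induction.

Let $\Pi_J:=\Pi^1$. For $i\in J$ and $F:=\overline{\{i\}}$, the Lipschitz map $\Pi_J\nabla\psi_i$ vanishes on $Z_F$ by \eqref{basis}. The conclusion follows from \eqref{eb} applied to $\{i\}$.
\end{proof}

The next proposition supplies the function that will replace the squared Euclidean distance.

\begin{proposition}\label{lyap}
There are an open neighborhood $O$ of $p_0$, a number $\kappa>0$, and finitely many Lipschitz maps $A_J\colon O\to\R^{n\times n}$ such that
\[
W(p,z):=\max_J\|A_J(p)z\|^2
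\]
satisfies $\|z\|^2\le W(p,z)\le K\|z\|^2$ and has the following property. If $p\in O$, $z\ne0$, and $J$ attains the maximum, then for each $i=1,\dots,r$ at least one of the following holds:
\begin{enumerate}
\item[(a)] $\|A_J(p)\nabla\psi_i(p)\|\le K|\psi_i(p)|$;
\item[(b)] $|\<z,\nabla\psi_i(p)\>|\ge\kappa\|z\|$ and $\<z,\nabla\psi_i(p)\>\,\<A_J(p)z,A_J(p)\nabla\psi_i(p)\>>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\sigma\in(0,1]$ such that $\|P_Ja_i\|\ge\sigma\|a_i\|$ for all saturated $J$ and all $i\in I\setminus J$. Put $\delta_0:=0$ and $\delta_d:=\frac12(\sigma^2/3)^{n-d}$ for $1\le d\le n$. Then
\begin{equation}\label{gap}
\sigma^2(\delta_{d+1}-\delta_d)>\delta_d,\qquad 0\le d<n.
\end{equation}
For saturated $J$, define $A_J:=(1-\delta_{d(J)})^{-1/2}\Pi_J$. The bounds on $W$ hold because $A_\emptyset=\mathrm{Id}$ and the $A_J$ are bounded. For small $O$, alternative (a) holds for $i\in J$ by Lemma \ref{fields}, and for $i\notin I$ because $\psi_i(p_0)\ne0$. We prove (b) for $i\in I\setminus J$.

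First let $p=p_0$ and $\|z\|=1$. Write $w:=W(p_0,z)\ge1$ and $d:=d(J)$. From $\|P_Jz\|^2=(1-\delta_d)w$ we get $\|z-P_Jz\|^2\le\delta_d$. The saturated set $J':=\overline{J\cup\{i\}}$ has $d(J')=d+1$, so $\|P_{J'}z\|^2\le(1-\delta_{d+1})w$. Therefore
\[
\frac{\<P_Jz,a_i\>^2}{\|P_Ja_i\|^2}=\|P_Jz\|^2-\|P_{J'}z\|^2\ge\delta_{d+1}-\delta_d.
\]
With \eqref{gap}, this gives
\[
|\<P_Jz,a_i\>|>\sqrt{\delta_d}\,\|a_i\|\ge|\<z-P_Jz,a_i\>|.
\]
It follows that
\begin{equation}\label{strict}
\<z,a_i\>\,\<P_Jz,P_Ja_i\>>0.
\end{equation}

Now suppose that no choice of $O$ and $\kappa$ works. Then there are a fixed $J$, a fixed $i\in I\setminus J$, points $p_k\to p_0$, unit vectors $z_k\to z$, and numbers $\kappa_k\to0$, such that $J$ attains the maximum at $(p_k,z_k)$ and (b) fails there with $\kappa=\kappa_k$. By continuity, $J$ attains the maximum at $(p_0,z)$. So \eqref{strict} holds, and it implies (b) for large $k$, a contradiction.
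\end{proof}

The last tool is essentially due to B\'ar\'any and Grinberg \cite{BG}. We recall the short proof.

\begin{lemma}\label{round}
Let $Y_j\subset\bar B_M(0)\subset\R^n$ and $v_j\in\conv Y_j$ for $0\le j<N$. There are $y_j\in Y_j$ such that $\|\sum_{j\le k}(y_j-v_j)\|\le2nM$ for all $k<N$.
\end{lemma}

\begin{proof}
Call a finite convex combination \emph{mixed} if at least two points have positive weight. For $k=0,1,\dots$, we construct convex combinations $w_j^k$ of points of $Y_j$, $j\le k$, such that $\sum_{j\le k}w_j^k=\sum_{j\le k}v_j$ and at most $n$ of them are mixed.

At stage $k$, append a representation of $v_k$ to the previous list. If $n+1$ combinations are mixed, select two points of positive weight in each. The $n+1$ differences are linearly dependent, so weight can be transferred within the pairs, without changing the total sum, until some weight vanishes. After finitely many repetitions, at most $n$ combinations are mixed.

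Let $y_j$ be a point of positive weight in $w_j^{N-1}$. A combination that is not mixed is never altered. Hence, for each $k$, we have $y_j=w_j^k$ for all but at most $n$ indices $j\le k$, and the bound follows.
\end{proof}

\section{Key Results}\label{key}

Penalizing the dynamic and discretizing the control will both be treated as perturbations of the following kind.

\begin{definition}
Let $u\in\U$ and $\e\ge0$. A continuous $y\colon[0,T]\to X$ is an \emph{$\e$-solution for $u$} if $\psi_i(t,y(t))\le\e$ for all $i$ and $t$, and there are measurable $\mu_i\ge0$ such that, almost everywhere, $\sum_i\mu_i\le2\Lambda$ and $\mu_i(t)=0$ when $\psi_i(t,y(t))<-\e$, and such that $\|y-\bar y\|_\infty\le\e$, where
\[
\bar y(t):=x_0+\int_0^t\Big(f(s,y(s),u(s))-\sum_i\mu_i(s)\nabla\psi_i(s,y(s))\Big)ds.
\]
\end{definition}

The first proposition refines the invariance argument of \cite{PFS1,NZ} by allowing an initial layer. This is why the initial point need not be shifted.

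\begin{proposition}\label{pen}
For $\g\ge\g_0$ and $u\in\U$, system $(D_\g)$ has a unique solution $x_\g^u\colon[0,T]\to X$. It is a $K\alpha_\g$-solution for $u$, and
\begin{equation}\label{Sbound}
S(t,x_\g^u(t))\le\max\Big\{\Lambda,\Big(\frac1{r\g}+\frac{\eta^2\g t}{2}\Big)^{-1}\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
For every absolutely continuous $y$ with values in $X$, (H2) gives
\begin{equation}\label{chain}
\Big|\frac d{dt}\psi_i(t,y(t))-\<\nabla\psi_i(t,y(t)),\dot y(t)\>\Big|\le L\quad\text{a.e.}
\end{equation}
Let $y$ be the local solution of $(D_\g)$, and write $S(t):=S(t,y(t))$. Then $S(0)\le r\g$. By \eqref{chain} and \eqref{drift},
\[
\dot S\le\g(M_1S-\|\nu\|^2)\le-\tfrac12\g\eta^2S^2\qquad\text{a.e. where }\Lambda\le S\le2r\g.
\]
Thus $\mathcal T:=\{t:S(t)>\Lambda\}$ is empty or an interval containing $0$, and integrating the inequality for $1/S$ gives \eqref{Sbound}. In particular $S\le r\g$, so $\psi_i(t,y(t))\le(\ln r)/\g\le K\alpha_\g$. By Lemma \ref{unif}, $y$ stays away from the boundary of $X$, and so it exists on $[0,T]$.

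Put $\mu_i(t):=\xi_i(t,y(t))$ if $t\notin\mathcal T$ and $\psi_i(t,y(t))\ge-2\alpha_\g$, and $\mu_i(t):=0$ otherwise. Then $\sum_i\mu_i\le\Lambda$. Since $\xi_i\le1/\g$ where $\psi_i\le-2\alpha_\g$,
\[
\int_0^T\sum_i(\xi_i-\mu_i)\,dt\le\frac{rT}\g+\int_{\mathcal T}S\,dt\le\frac{rT}\g+\frac2{\eta^2\g}\ln\Big(1+\frac{r\eta^2\g^2T}2\Big)\le K\alpha_\g.
\]
Hence $\|y-\bar y\|_\infty\le\ell\alpha_\g+LK\alpha_\g$.
\end{proof}

The second proposition is the central estimate.

\begin{proposition}\label{stab}
For every $u\in\U$, system $(D)$ has a unique solution $x^u$, and $\|\dot x^u\|\le M+L\Lambda$ a.e. Every $\e$-solution $y$ for $u$ satisfies
\[
\|y-x^u\|_\infty\le K\e^\theta.
\]
\end{proposition}

\begin{proof}
Steps 1 and 2 are standard arguments, included for completeness.

\emph{Step 1: existence and multipliers.} Let $\g\to\infty$ in Proposition \ref{pen}. The functions $\bar y$ are equi-Lipschitz. Along a subsequence, $x_\g^u$ therefore converges uniformly to some $x$, and $\mu_i$ converges weak* in $L^\infty$ to some $\lambda_i\ge0$. In the limit, $x(0)=x_0$, $x(t)\in C(t)$, and
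\begin{equation}\label{mult}
\dot x=f(t,x,u)-\sum_i\lambda_i\nabla\psi_i(t,x),\qquad \lambda_i\psi_i(t,x)=0\quad\text{a.e.}
\end{equation}
So $x$ solves $(D)$.

Conversely, by \eqref{cone} and measurable selection, every solution $x$ of $(D)$ satisfies \eqref{mult} with measurable $\lambda_i\ge0$. Almost everywhere on the set where $\psi_i(t,x(t))$ vanishes, so does its derivative. Lemma \ref{unif}(i) and \eqref{chain} then give
\[
4\eta^2\Big(\sum_i\lambda_i\Big)^2\le\|f-\dot x\|^2=\sum_i\lambda_i\<\nabla\psi_i,f-\dot x\>\le M_1\sum_i\lambda_i.
\]
Thus $\sum_i\lambda_i\le\Lambda$. This bounds $\dot x$ and shows that $x$ is a $0$-solution.

\emph{Step 2: order one half.} Let $x$ solve $(D)$ and let $y$ be an $\e$-solution. Since $X$ is bounded, we may assume $\e\le1$. Put
\[
z:=\bar y-x,\qquad p(t):=(t,x(t)),\qquad n_i(t):=\nabla\psi_i(p(t)),\qquad \omega_i:=\lambda_i-\mu_i.
\]
Then $z(0)=0$, $\|y-x-z\|_\infty\le\e$, $\sum_i|\omega_i|\le3\Lambda$, and
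\begin{equation}\label{zdot}
\dot z=\sum_i\omega_in_i+b,\qquad \|b\|\le(M+2L\Lambda)(\|z\|+\e).
\end{equation}
Taylor's formula in $x$ gives $|\psi_i(t,y)-\psi_i(t,x)-\<n_i,z\>|\le K(\e+\|z\|^2)$. If $\omega_i>0$, then $\lambda_i>0$, so $\psi_i(t,x)=0$, while $\psi_i(t,y)\le\e$. If $\omega_i<0$, then $\mu_i>0$, so $\psi_i(t,y)\ge-\e$, while $\psi_i(t,x)\le0$. In both cases,
\begin{equation}\label{compl}
\omega_i\<n_i,z\>\le K|\omega_i|(\e+\|z\|^2)\qquad\text{and}\qquad|\psi_i(p(t))|\le K(\e+\|z\|).
\end{equation}
By \eqref{zdot} and \eqref{compl}, $\frac d{dt}\|z\|^2\le K(\e+\|z\|^2)$. Gronwall's lemma yields $\|z\|_\infty^2\le K\e$. This is the estimate for $\theta=\frac12$, and for $\e=0$ it gives uniqueness. Inserting it in \eqref{compl}, we find a constant $K_1>0$ with
\begin{equation}\label{compl2}
\omega_i\<n_i,z\>\le K_1|\omega_i|\,\e\quad\text{a.e.}
\end{equation}

\emph{Step 3: order one.} Assume (CI). Cover $G$ by finitely many neighborhoods given by Proposition \ref{lyap}. This cover has a Lebesgue number, and $p(\cdot)$ is $(1+M+L\Lambda)$-Lipschitz. So $[0,T]$ splits into at most $K$ intervals, on each of which $p(\cdot)$ remains in one neighborhood of the cover. Let $[t',t'']$ be such an interval, and put $w(t):=W(p(t),z(t))$.

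The function $w$ is a maximum of finitely many Lipschitz functions. At almost every $t$, its derivative equals that of any one of them which attains the maximum. With $J$ the corresponding index, \eqref{zdot} gives
\[
\dot w\le K\|z\|(\|z\|+\e)+2\sum_i\omega_i\<A_Jz,A_Jn_i\>.
\]
Suppose that $\kappa\|z(t)\|>K_1\e$, and consider $i$ with $\omega_i(t)\ne0$. In case (a) of Proposition \ref{lyap}, the $i$th term of the sum is at most $K\|z\|(\|z\|+\e)$, by \eqref{compl}. In case (b), we have $|\<n_i,z\>|>K_1\e$, so \eqref{compl2} forces $\omega_i\<n_i,z\><0$, and the $i$th term is negative. Since $\e\le K\|z\|$, we obtain $\dot w\le K\|z\|^2\le Kw$ at such times.

As $w\le K\|z\|^2$, there is thus a constant $K_2$ such that $\dot w\le Kw$ a.e.\ where $w>K_2\e^2$. Gronwall's lemma applied to $\max\{w,K_2\e^2\}$ gives
\[
\|z(t)\|\le K(\|z(t')\|+\e),\qquad t\in[t',t''].
\]
Iterating over the intervals, we conclude that $\|z\|_\infty\le K\e$.
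\end{proof}

\begin{remark}\label{auto}
Two by-products will be used in Section \ref{examples}. First, if the $\psi_i$ do not depend on $t$, then $\<\nabla\psi_i,\dot x\>=0$ a.e.\ where $\psi_i$ is active. Hence solutions of $(D)$ satisfy
\begin{equation}\label{energy}
\|\dot x\|^2=\<f,\dot x\>\quad\text{a.e.}
\end{equation}
Second, adding a constant vector $v$ with $\|v\|\le1$ to $f$ changes the solution of $(D)$ by at most $K\|v\|$. Indeed, the computation of Step 2 with $\e=0$ gives $\frac d{dt}\|z\|^2\le K\|z\|^2+\|v\|^2$.
\end{remark}

\begin{proposition}\label{pwc}
For every $u\in\U$ and $N\ge1$, there is $u^N\in\U^N$ with $\|x^u-x^{u^N}\|_\infty\le Kh^\theta$.
\end{proposition}

\begin{proof}
Write $x:=x^u$ and $p_j:=(t_j,x(t_j))$. The set $Y_j:=f(p_j,U)$ is compact, so
\[
v_j:=\frac1h\int_{t_j}^{t_{j+1}}f(p_j,u(s))\,ds\in\conv Y_j.
\]
Let $y_j=f(p_j,u_j)$ be given by Lemma \ref{round}, and set $u^N:=u_j$ on $[t_j,t_{j+1})$. On that interval, $f(s,x(s),\cdot)$ differs from $f(p_j,\cdot)$ by at most $Kh$. Hence, for all $t$,
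\[
\Big\|\int_0^t\big(f(s,x(s),u(s))-f(s,x(s),u^N(s))\big)ds\Big\|\le2nMh+2Mh+2TKh.
\]
So $x$, with its own multipliers $\lambda_i$, is a $Kh$-solution for $u^N$. Apply Proposition \ref{stab}.
\end{proof}

\section{Numerical Algorithm}\label{algo}

For $\g\ge\g_0$, problem $(P_\g^N)$ amounts to minimizing a continuous function on the compact set $U^N$. Let $(\hat x_\g^N,\hat u_\g^N)$ be any optimal pair, and let $\tilde x_\g^N$ be the solution of $(D)$ for the control $\hat u_\g^N$. The error in the computed value, and the loss incurred by using the computed control in the true system, are
\[
\hat E:=g(\hat x_\g^N(T))-\inf(P),\qquad \tilde E:=g(\tilde x_\g^N(T))-\inf(P).
\]
We can now state the main result.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)}. Let $\theta=1$ if {\rm(CI)} holds, and $\theta=\frac12$ otherwise. For all $x_0\in C(0)$, $\g\ge\g_0$ and $N\ge1$,
\begin{equation}\label{rates}
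0\le\tilde E\le K(\alpha_\g^\theta+h^\theta),\qquad -K\alpha_\g^\theta\le\hat E\le K(\alpha_\g^\theta+h^\theta).
\end{equation}
Moreover, $\|\hat x_\g^N-\tilde x_\g^N\|_\infty\le K\alpha_\g^\theta$, and the Hausdorff distance in the uniform norm between $\{x^u:u\in\U\}$ and $\{x_\g^u:u\in\U^N\}$ is at most $K(\alpha_\g^\theta+h^\theta)$.

If the sets $f(t,x,U)$ are convex, then every sequence $(\g,N)\to(\infty,\infty)$ has a subsequence along which $\hat x_\g^N$ and $\tilde x_\g^N$ converge uniformly to an optimal trajectory of $(P)$.
\end{theorem}

\begin{proof}
Propositions \ref{pen} and \ref{stab} give
\begin{equation}\label{same}
\|x_\g^u-x^u\|_\infty\le K\alpha_\g^\theta\qquad\text{for all }u\in\U.
\end{equation}
This bounds $\hat x_\g^N-\tilde x_\g^N$ and, with Proposition \ref{pwc}, the Hausdorff distance. It also gives $|\hat E-\tilde E|\le K\alpha_\g^\theta$, and $\tilde E\ge0$ by definition. For $u\in\U$ and $u^N$ as in Proposition \ref{pwc},
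\[
g(\hat x_\g^N(T))\le g(x_\g^{u^N}(T))\le g(x^u(T))+K(\alpha_\g^\theta+h^\theta).
\]
Taking the infimum over $u$ completes the proof of \eqref{rates}.

The $\tilde x_\g^N$ are equi-Lipschitz and minimizing. By Step 1 of Proposition \ref{stab} and Filippov's selection lemma, the trajectories of $(D)$ are the solutions starting at $x_0$, with graph in $G$, of
\[
\dot x\in f(t,x,U)-\Big\{\sum_{i\in I_{(t,x)}}\lambda_i\nabla\psi_i(t,x):\lambda_i\ge0,\ \sum_i\lambda_i\le\Lambda\Big\}.
\]
Under convexity, the right-hand side is upper semicontinuous with compact convex values. The solution set is then closed under uniform limits, and the last assertion follows.
\end{proof}

The theorem tells how to couple the parameters. For $\g=N\ln N$ we have $\alpha_\g\le2/N$, which leads to the following procedure.

\medskip
\noindent\textbf{Algorithm.} Given a large integer $N$:
\begin{enumerate}
\item set $\g:=N\ln N$ and $x_0^\g:=x_0$;
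\item solve $(P_\g^N)$;
\item return its minimum value and its optimal control.
\end{enumerate}
Both errors are $O(1/N)$ under (CI), and $O(1/\sqrt N)$ in general.

\medskip
Problem $(P_\g^N)$ still involves a stiff differential equation. We show that it can be replaced by the recursion
\begin{equation}\label{rec}
y_{j+1}=y_j+h\big(f(t_j,y_j,u_j)-\nu(t_j,y_j)\big),\qquad u_j\in U,
\end{equation}
which uses no projection onto $C(t)$. Here the initial point is moved inward. Let $v$ be the element of least norm in $\conv\{\nabla\psi_i(0,x_0):\psi_i(0,x_0)\ge-\e_0\}$, and put $y_0:=x_0-\frac{2\alpha_\g}{\eta}\frac v{\|v\|}$. If there is no such index $i$, put $y_0:=x_0$.

\begin{corollary}\label{euler}
There are $c_0,\g_1>0$ such that, for $\g\ge\g_1$ and $\g h\le c_0$, Theorem \ref{main} remains true when the solutions of $(D_\g)$ are replaced by the piecewise linear interpolants of \eqref{rec}. For $\g=c_0/h$, the errors are $O\big((h\ln\frac1h)^\theta\big)$.
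\end{corollary}

\begin{proof}
The gradients used to define $v$ satisfy $\<\nabla\psi_i(0,x_0),v/\|v\|\>\ge\|v\|\ge2\eta$. So, for large $\g$, $\psi_i(0,y_0)\le-2\alpha_\g$ for all $i$, and $S(0,y_0)\le r/\g\le1$.

We show by induction that $S_j:=S(t_j,y_j)\le2\Lambda$ when $c_0$ is small. If $S_j\le2\Lambda$, then $y_j\in C(t_j)$ and $\|y_{j+1}-y_j\|\le Kh\le\e_0$, so $y_{j+1}\in X$. The increments $\Delta_i:=\psi_i(t_{j+1},y_{j+1})-\psi_i(t_j,y_j)$ satisfy
\[
|\Delta_i|\le Kh,\qquad \Delta_i\le h\big(M_1-\<\nabla\psi_i(t_j,y_j),\nu(t_j,y_j)\>\big)+Kh^2,
\]
and $S_{j+1}=\sum_i\xi_i(t_j,y_j)e^{\g\Delta_i}$. If $S_j\le\Lambda$, then $S_{j+1}\le e^{Kc_0}\Lambda\le2\Lambda$. Otherwise, \eqref{drift} and the inequality $e^s\le1+s+s^2$ for $|s|\le1$ give
\[
S_{j+1}\le S_j-\tfrac12\eta^2\g h+K(\g h)^2\le S_j.
\]

On $[t_j,t_{j+1})$, put $\mu_i:=\xi_i(t_j,y_j)$ if $\psi_i(t_j,y_j)\ge-2\alpha_\g$, and $\mu_i:=0$ otherwise. The discarded multipliers are at most $1/\g$, so \eqref{rec} is satisfied up to a total error $K/\g$ with the $\mu_i$ in place of the $\xi_i$. Along the interpolant $y$, the values of $f$ and $\psi_i$ vary by at most $Kh$ on each step. Under (CI), so does $\nabla\psi_i$. Then $y$ is a $K(\alpha_\g+h)$-solution, and Proposition \ref{stab} applies.

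Without (CI), comparing difference quotients of length $\sqrt h$ in $x$ shows, by (H2), that $\nabla\psi_i$ varies by at most $K\sqrt h$ on each step. In Step 2 of Proposition \ref{stab}, take $z:=y-x^u$ and $\e:=K(\alpha_\g+h)$. Then $\|z(0)\|\le\e$, \eqref{compl} is unchanged, and \eqref{zdot} holds with $\|b\|\le K(\|z\|+\sqrt\e)$. We again obtain $\frac d{dt}\|z\|^2\le K(\e+\|z\|^2)$, and so $\|z\|_\infty\le K\sqrt\e$.

Since $h\le c_0\alpha_\g$, the interpolants satisfy \eqref{same} for $u\in\U^N$ in both cases. No other estimate on $(D_\g)$ was used in the proof of Theorem \ref{main}.
\end{proof}

\begin{remark}
In the numerical example of \cite[Section 6]{NZ}, the sweeping set is the intersection of two balls with transversal boundaries, so (CI) holds. The values reported there have errors $0.068$ for $\g=60$ and $0.031$ for $\g=180$. This is consistent with \eqref{rates}, as $\alpha_{60}\approx0.068$ and $\alpha_{180}\approx0.029$.
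\end{remark}

\section{Examples}\label{examples}

In the first three subsections we show that each term of \eqref{rates} is sharp. There $T=\frac1{32}$, the data do not depend on $t$, the velocity sets are segments, and
\[
\psi_i(x)=\phi_i(x)+50\dist\big(x,\bar B_{1/10}(0)\big)^2,\qquad \phi_i(x)=\<b_i,x\>+\tfrac12\<H_ix,x\>.
\]
In each case $n\ge2$, $\|b_i\|\le2$, $\|H_i\|\le2$, and $\phi_i(x^*)\le-\frac1{10}$ at $x^*:=(0,\dots,0,\frac1{10})$. Inside $B_{1/10}(0)$ we have $\psi_i=\phi_i$.

Such data satisfy (H1)--(H3) and all the hypotheses of \cite{NZ}. Indeed, for $\|x\|\ge\frac15$ we have $\psi_i(x)\ge-11\|x\|^2+\frac{50}4\|x\|^2>0$. Since $\psi_i+\|\cdot\|^2$ is convex, at every zero $x$ of $\psi_i$,
\[
\<\nabla\psi_i(x),x-x^*\>\ge-\psi_i(x^*)-\|x-x^*\|^2\ge\tfrac1{100}.
\]
So convex combinations of active gradients are uniformly bounded away from $0$. Also, each ray from $x^*$ meets $\{\psi_i=0\}$ exactly once, so $\{\psi_i\le0\}$ is compact with boundary homeomorphic to a sphere.

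\subsection{The terms $h$ and $\alpha_\g$}

Let $n=2$, $r=1$, $\phi_1=-x_2$, $f=(u,u)$, $U=[-1,1]$ and $x_0=0$. Then (CI) holds. With $w(t):=\int_0^tu$ and $m(t):=\max_{s\le t}(-w(s))$, the solution of $(D)$ is $(w,w+m)$.

Take $g=|x_1|-x_2$, so that the cost is $2w(T)^--m(T)$. If $w$ attains its minimum at $\tau$, then $m(T)\le\tau$ and $m(T)\le T-\tau+w(T)^-$. The cost is therefore at least $-\frac T2+|\tau-\frac T2|$. Switching from $-1$ to $1$ at $\frac T2$ gives the cost $-\frac T2$. For $u\in\U^N$, we may take $\tau$ to be a grid point. Hence
\[
\tilde E\ge h/2\qquad\text{for all odd $N$ and all }\g\ge\g_0.
\]

Now take $g=x_2$, so that $\inf(P)=0$. For large $\g$, \eqref{Sbound} gives $\g e^{-\g x_2(T)}\le\Lambda$ for every solution of $(D_\g)$. Hence
\[
\hat E\ge\alpha_\g/2\qquad\text{for all $N$ and all large }\g.
\]

\subsection{The term $\sqrt{\alpha_\g}$}

Let $n=3$, $U=[0,1]$, $x_0=0$, and
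\[
\phi_1=-2x_3,\qquad \phi_2=-x_3-x_1^2,\qquad f=(u,u,-1),\qquad g=x_2-x_1.
\]
The solution of $(D)$ is $(w,w,0)$, with $w$ as above, so $\inf(P)=0$. Near the origin the second constraint is redundant, but it will dominate the penalty.

Let $y$ solve $(D_\g)$ for the constant control $s:=\sqrt{\alpha_\g}$. By \eqref{same}, $y\to0$ uniformly as $\g\to\infty$. So, for large $\g$,
\[
\dot y_1=s+2\xi_2y_1,\qquad \dot y_2=s,\qquad \dot y_3=-1+2\xi_1+\xi_2.
\]
The last equation gives $\int_t^T(2\xi_1+\xi_2)=T-t+o(1)$. The first gives
\[
y_1(t)=s\int_0^t\exp\Big(2\int_\tau^t\xi_2\Big)d\tau+O(\alpha_\g),
\]
so $|y_1|\le s/2$ for large $\g$. On $[\frac T2,T]$, \eqref{Sbound} gives $\xi_2\le\Lambda$, and therefore
\[
\xi_1=\g^{-1}\xi_2^2\,e^{2\g y_1^2}\le\Lambda^2\g^{-1/2}.
\]
Thus $\int_{T/2}^T\xi_2\to\frac T2$. Using $e^a-1\ge a$, we get
\[
y_1(T)-y_2(T)\ge sT\int_{T/2}^T\xi_2-O(\alpha_\g)=s\Big(\frac{T^2}2+o(1)\Big).
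\]
Constant controls belong to every $\U^N$. Hence
\[
\hat E\le-\tfrac14T^2\sqrt{\alpha_\g}\qquad\text{for all $N$ and all large }\g.
\]

\subsection{The term $\sqrt h$}

This example is a ratchet. Each reversal of the control advances $x_3$, while a constant control advances it only by a limited amount. Let $n=5$, $U=[-1,1]$, $f=(u,0,0,0,-5)$, $g=-x_3$, and
\[
\phi_{1,2}=\pm x_1-x_4^2-x_5,\qquad \phi_{3,4}=\pm(x_1+x_2)-x_3x_4-x_5,\qquad \phi_5=-x_5.
\]
Given $N$, put $s:=\sqrt{h/128}\le\frac1{64}$ and $x_0:=(0,0,\frac s{16},s,0)$. Only the initial point depends on $N$; recall that \eqref{rates} is uniform in $x_0$. In $B_{1/10}(0)$, system \eqref{mult} reads
\begin{gather*}
\dot x_1=u-\lambda_1+\lambda_2+\dot x_2,\qquad \dot x_2=\lambda_4-\lambda_3,\qquad \dot x_3=x_4(\lambda_3+\lambda_4),\\
\dot x_4=2x_4(\lambda_1+\lambda_2)+x_3(\lambda_3+\lambda_4),\qquad \dot x_5=-5+\lambda_1+\dots+\lambda_5.
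\end{gather*}

\emph{Bounds valid for every control.} Consider the maximal initial interval on which $\|x\|<\frac1{10}$ and $0<x_3<x_4<2s$. There $x_3$ and $x_4$ are nondecreasing and $x_5\ge0$. Since $\phi_1+\phi_2<0$ and $\phi_3+\phi_4<0$, we have $\lambda_1\lambda_2=\lambda_3\lambda_4=0$. By \eqref{energy},
\[
\|\dot x\|^2=u\dot x_1-5\dot x_5.
\]
At almost every time with $\dot x_5\ge0$, this gives $\|\dot x\|\le1$, and so
\begin{equation}\label{lam}
\lambda_3+\lambda_4=|\dot x_2|\le1,\qquad \lambda_1+\lambda_2=|u-\dot x_1+\dot x_2|\le3.
\end{equation}
At such a time $\lambda_5\ge1$, whence $x_5=0$. Thus $\dot x_5<0$ a.e.\ where $x_5>0$. It follows that $x_5\equiv0$ and that \eqref{lam} holds a.e. Then $\dot x_4\le7x_4$ and $\dot x_3\le2s$. Together with the constraints, this yields
\begin{equation}\label{box}
s\le x_4\le\tfrac54s,\qquad \tfrac s{16}\le x_3\le\tfrac s8,\qquad |x_1|\le2s^2,\qquad |x_1+x_2|\le\tfrac14s^2.
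\end{equation}
So the interval under consideration is all of $[0,T]$.

Almost everywhere on $\{\lambda_3>0\}$ we have $\dot x_2<0$ and $\dot x_1+\dot x_2=\frac d{dt}(x_3x_4)\ge0$. The case $\lambda_4>0$ is symmetric. We conclude that
\begin{equation}\label{ratchet}
|\dot x_2|\le|\dot x_1|,\qquad \dot x_3=x_4|\dot x_2|,\qquad u\dot x_1=\|\dot x\|^2\quad\text{a.e.}
\end{equation}

\emph{Controls in $\U^N$.} By the last identity in \eqref{ratchet}, $x_1$ is monotone on each interval where $u$ is constant. Its variation there is at most $4s^2$. Therefore
\[
x_3(T)-x_3(0)\le2s\cdot4s^2N=\frac{sT}{16}.
\]

\emph{A faster control.} Let $u$ alternate between $1$ and $-1$ on consecutive intervals of length $6s^2$. While $u=1$, the function $x_1$ is nondecreasing. If also $x_1<s^2$, then $\lambda_1=0$, so $\dot x_1\ge1-|\dot x_2|\ge1-\dot x_1$, that is, $\dot x_1\ge\frac12$. By \eqref{box}, $x_1\ge s^2$ at the end of each complete interval with $u=1$. Likewise $x_1\le-s^2$ at the end of each complete interval with $u=-1$.

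On every complete interval after the first, $x_1$ thus changes by at least $2s^2$, and $x_2$ by at least $\frac32s^2$. There are at least $\frac T{6s^2}-2\ge\frac T{12s^2}$ such intervals. So \eqref{ratchet} gives $x_3(T)-x_3(0)\ge sT/8$. Comparing the two bounds,
\[
\tilde E\ge\frac{sT}{16}=\frac T{16\sqrt{128}}\sqrt h\qquad\text{for all $N$ and all }\g\ge\g_0.
\]
The penalty played no role here. The same lower bound holds for every method that returns a control in $\U^N$.

\subsection{Necessity of clean intersection}

Finally, we show that every failure of clean intersection produces an example in which first order is lost. Let the $\psi_i$ be independent of $t$, drop $t$ from the notation, and let $c\in C$. Given $J\subset I_c$, weights $w_j>0$ and a radius $\rho>0$, the corresponding \emph{local subsystem} at $c$ consists of the constraints
\[
w_j\psi_j\quad(j\in J)\qquad\text{and}\qquad\psi_0(x):=\|x-c\|^2-\rho^2.
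\]
It satisfies (H2) for small $\rho$. To see this, take a unit vector $v$ with $\<\nabla\psi_j(c),v\><0$ for all $j\in I_c$. At every feasible $x$, the vector $c+\frac\rho2v-x$ then has negative inner product with each active gradient.

\begin{theorem}\label{nec}
The following are equivalent.
\begin{enumerate}
\item[(i)] The constraints intersect cleanly at $c$.
\item[(ii)] For all $J\subset I_c$, all positive weights and all sufficiently small $\rho$, the local subsystem satisfies \eqref{rates} with $\theta=1$, where $K$ and $\g_0$ do not depend on $x_0$ and depend on $f$ and $g$ only through $M$ and $L_g$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and let $x$ be near $c$. Then $I_x\subset I_c$, and by \eqref{basis} each subfamily of the gradients active at $x$ has the same rank at $x$ as at $c$. So the intersection is clean at $x$. This property survives passing to a subfamily and multiplying by weights. Moreover, $\<\nabla\psi_j(x),x-c\>=O(\|x-c\|^2)$ for $j\in I_x$. By \eqref{basis}, $x-c$ is not in the span of these gradients when $x\ne c$. Hence, for small $\rho$, $\nabla\psi_0$ enters no linear relation among active gradients. The subsystem satisfies (CI), and Theorem \ref{main} gives (ii).

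Now suppose that (i) fails, for an independent set $J_0$ and an index $i$, but that (ii) holds. Put $J:=J_0\cup\{i\}$.

\emph{Step 1: the weights.} The relations among the $\nabla\psi_j(c)$, $j\in J$, are the multiples of a single one, $\sum_j\beta_j\nabla\psi_j(c)=0$, with $\beta_i\ne0$. By (H2), the $\beta_j$ take both signs. The function $\Phi:=\sum_j\beta_j\psi_j$ satisfies $\nabla\Phi(c)=0$, and $\Phi=\beta_i\psi_i$ on $Z_{J_0}$. Changing the sign of $\beta$ if needed, we may assume that $\Phi$ takes negative values on $Z_{J_0}$ arbitrarily near $c$. Choose weights with $\sum_j\beta_j/w_j=1$, and rename $w_j\psi_j$ and $\beta_j/w_j$ as $\psi_j$ and $\beta_j$. Then $\Phi$ is unchanged, $\sum_j\beta_j=1$, and
\begin{equation}\label{affine}
\sum_j\zeta_j=0\ \text{ and }\ \sum_j\zeta_j\nabla\psi_j(c)=0\quad\Longrightarrow\quad\zeta=0.
\end{equation}
Fix a small $\rho$ as in (ii).

\emph{Step 2: the initial points.} By \eqref{affine}, the equations defining $\Sigma:=\{x:\psi_j(x)=\psi_i(x),\ j\in J_0\}$ have independent gradients at $c$. So $\Sigma$ is a $\mathcal C^1$ manifold near $c$, and on it $\psi_j=\Phi$ for all $j\in J$. For $x\in Z_{J_0}$ near $c$, we have $\dist(x,\Sigma)\le K|\psi_i(x)|\le K|\Phi(x)|$. Since $\nabla\Phi(c)=0$, it follows that $\Phi$ takes negative values on $\Sigma$ arbitrarily near $c$.

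If the derivative of $\Phi$ along $\Sigma$ were bounded by a multiple of $|\Phi|$ at the points near $c$ where $\Phi<0$, Gronwall's lemma along curves in $\Sigma$ issuing from $c$ would give $\Phi^-=0$ on $\Sigma$ near $c$. Hence there are a sequence of points $q\to c$ in $\Sigma$, and unit vectors $e$ tangent to $\Sigma$ at $q$, such that
\[
a:=-\Phi(q)>0,\qquad \vartheta:=\<\nabla\Phi(q),e\>,\qquad \vartheta/a\to+\infty.
\]
Limits below refer to this sequence. Note that $a\to0$, and that $\psi_j(q)=-a$ and $\<\nabla\psi_j(q),e\>=\vartheta$ for all $j\in J$.

\emph{Step 3: use of (ii).} Let $F:=\sum_{j\in J}\nabla\psi_j(q)$, and let $x$ solve $(D)$ for the subsystem, with $f\equiv F$ and $x_0=q$. For $\tau\in(0,1]$ and small $a$, choose $\g\ge1/a$ with $\g e^{-\g a}=\tau$. Then $\alpha_\g\le a$. Also $\nu(q)=\tau F+O(a)$ uniformly in $\tau$, because the contribution of $\psi_0$ is exponentially small in $\g$.

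Consider the problem with $f\equiv\nu(q)$ and $x_0=x_0^\g=q$. Its penalized trajectory rests at $q$. By Remark \ref{auto}, its exact trajectory is within $Ka$ of $t\mapsto x(\tau t)$. The inequality $\hat E\ge-K\alpha_\g$, applied to all linear $g$ of norm one, gives $\|x(\tau T)-q\|\le Ka$. Since $\tau$ is arbitrary,
\begin{equation}\label{near}
\|x-q\|_\infty\le Ka.
\end{equation}

\emph{Step 4: the contradiction.} By \eqref{near}, $\psi_0$ is inactive along $x$. The multipliers are uniformly bounded, so
\begin{equation}\label{lin}
\dot x=\sum_{j\in J}(1-\lambda_j)\nabla\psi_j(q)+O(a).
\end{equation}
By \eqref{energy}, $\int_0^T\|\dot x\|^2=\<F,x(T)-q\>\to0$. Put $\sigma:=\sum_j(1-\lambda_j)$ and $\zeta_j:=1-\lambda_j-\sigma\beta_j$. Then $\sum_j\zeta_j=0$, and $\sum_j\zeta_j\nabla\psi_j(c)\to0$ in $L^1$ by \eqref{lin}. So \eqref{affine} gives $\zeta\to0$ in $L^1$.

From \eqref{near} and $\nabla\Phi(c)=0$ we get $\Phi(x(t))=-a+o(a)<0$, uniformly in $t$. At almost every $t$, some $j$ therefore has $\beta_j>0$, $\psi_j(x(t))<0$ and $\lambda_j(t)=0$. For that $j$, $\sigma=(1-\zeta_j)/\beta_j$. Hence $\int_0^T\sigma\ge T/\max_j\beta_j-o(1)$. Now \eqref{lin} gives
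\[
\<e,x(T)-q\>=\vartheta\int_0^T\sigma\,dt+O(a).
\]
Since $\vartheta/a\to+\infty$, this contradicts \eqref{near}.
\end{proof}

\section{Conclusions}\label{concl}

Under the hypotheses of \cite{NZ}, the worst-case error of the exponential penalty method has order exactly $\frac12$ in each of $\g^{-1}\ln\g$ and $h$. When the constraints intersect cleanly, the order is exactly one. An accuracy $\e$ is then guaranteed with $O(1/\e)$ control values instead of $O(1/\e^2)$. The upper bounds hold for moving sets, for nonconvex velocity sets, and for an explicit fully discrete scheme.

The constants come from a finite covering and are not explicit, and the estimates concern global minimizers of the discrete problem. We have not addressed terminal constraints, nor whether the Lipschitz dependence of $\nabla\psi_i$ on $t$ can be removed from (CI).

\begin{thebibliography}{99}
\bibitem{BG} B\'ar\'any, I., Grinberg, V.S.: On some combinatorial questions in finite-dimensional spaces. Linear Algebra Appl. 41, 1--9 (1981)
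\bibitem{BV} Bernicot, F., Venel, J.: Convergence order of a numerical scheme for sweeping process. arXiv:1009.2837
\bibitem{PFS1} de Pinho, M.d.R., Ferreira, M.M.A., Smirnov, G.V.: Optimal control involving sweeping processes. Set-Valued Var. Anal. 27, 523--548 (2019)
\bibitem{PFS2} de Pinho, M.d.R., Ferreira, M.M.A., Smirnov, G.V.: Optimal control with sweeping processes: numerical method. J. Optim. Theory Appl. 185, 845--858 (2020)
\bibitem{DI1} Dupuis, P., Ishii, H.: On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. Stochastics Stochastics Rep. 35, 31--62 (1991)
\bibitem{DI2} Dupuis, P., Ishii, H.: SDEs with oblique reflection on nonsmooth domains. Ann. Probab. 21, 554--580 (1993)
\bibitem{KV} Krej\v c\'\i, P., Vladimirov, A.: Lipschitz continuity of polyhedral Skorokhod maps. Z. Anal. Anwend. 20, 817--844 (2001)
\bibitem{Mo} Moreau, J.J.: Evolution problem associated with a moving convex set in a Hilbert space. J. Differential Equations 26, 347--374 (1977)
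\bibitem{N} Nour, C.: Optimal control of sweeping processes with nonsmooth moving sets: a numerical algorithm. arXiv:2606.04639 (2026)
\bibitem{NZ0} Nour, C., Zeidan, V.: Numerical solution for a controlled nonconvex sweeping process. IEEE Control Syst. Lett. 6, 1190--1195 (2022)
\bibitem{NZ} Nour, C., Zeidan, V.: Numerical method for a controlled sweeping process with nonsmooth sweeping set. arXiv:2311.16611 (2023). Statements are numbered as in the arXiv version.
\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
\bibitem{SBD} Sager, S., Bock, H.G., Diehl, M.: The integer approximation error in mixed-integer optimal control. Math. Program. 133, 1--23 (2012)
\bibitem{Sl} S\l omi\'nski, L.: Weak and strong approximations of reflected diffusions via penalization methods. arXiv:1206.7063
\bibitem{Ve} Veliov, V.M.: Relaxation of Euler-type discrete-time control system. In: Large-Scale Scientific Computing, pp. 134--141. Springer (2015)
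\end{thebibliography}

\end{document}
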